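# A Note on the Brewster–Zidek Type Estimator of Many Order Restricted Location Parameters Under a General Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two ordered location parameters with symmetric log-concave errors, the Brewster–Zidek type estimator dominates the best location equivariant estimator (BLEE) under a general even convex loss. We ask what this estimator converges to, and what its maximum risk is, when the number $p$ of ordered parameters is large. We show that it converges to the solution of a boundary value problem that does not involve the loss. When the parameters are equal, its errors have limiting density proportional to $e^{-K}$, where $K(t)$ is the Kullback–Leibler divergence between the error law and its shift by $t$. We find the exact limit of its maximum risk per coordinate over parameter vectors of range $o(p)$, together with least favourable vectors. For every loss considered, this limit is larger than, equal to, or smaller than the risk of the BLEE according as the score function is concave, linear or convex on the positive half-line. In particular, for Laplace or logistic errors and any such loss, the estimator is not minimax for large $p$. For normal errors, minimaxity already fails for every $p\ge3$ under Huber's loss with a large threshold.

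## 1. Introduction

Mean responses at increasing doses, or mean sizes at increasing ages, form an ordered sequence $\theta_1\le\dots\le\theta_p$, and $p$ is often large. Robertson et al. (1988) and van Eeden (2006) survey estimation under such restrictions.

Two kinds of improvement over the BLEE are standard. They go back to Stein (1964) and to Brewster and Zidek (1974), and were treated together by Kubokawa (1994). In the present problem the Stein type estimator is the isotonic regression. The Brewster–Zidek type (B-Z type) estimator, also called the Pitman estimator, is generalized Bayes for the uniform prior on the restricted space.

When there is only one inequality constraint, the B-Z type estimator dominates the BLEE for wide classes of models and losses. For a parameter on a half-line this is due to Katz (1961), Farrell (1964) and Marchand and Strawderman (2005). For two ordered parameters under squared error, Blumenthal and Cohen (1968) gave sufficient conditions on the density, and numerical evidence that some condition is needed. Garg and Misra (2023) treated symmetric bivariate models under the loss $W(a_1-\theta_1)+W(a_2-\theta_2)$, with $W$ even and convex.

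For arbitrary $p$, the results known to us concern normal errors and squared error loss. In that case Hartigan (2004) proved domination on convex sets; see also Tsukuma and Kubokawa (2008) and Marchand and Strawderman (2012). Failures of minimaxity have been proved for single components (Kumar and Sharma, 1989) and for linear combinations of restricted parameters (Kubokawa, 2012; Kubokawa and Strawderman, 2011). Gelman (1996) observed that a flat prior on a shape restricted sequence becomes very informative as the sequence grows. Zhou et al. (2020) proved a related mass-shifting property of truncated normal priors.

In this note we keep the general symmetric errors and general loss of Garg and Misra (2023), take the errors independent and log-concave, and let $p$ grow. We determine the limit of the B-Z type estimator and its limiting maximum risk. The outcome of the comparison with the BLEE, which is the same for all these error laws when $p=2$, turns out to depend on the shape of the score function. We also show that, for three or more ordered normal means, Hartigan's theorem does not extend to general convex losses.

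Our use of the divergence theorem follows Hartigan (2004), and the use of the resulting relations to identify a limit law is in the spirit of Stein's method. Equations similar to (2.5) below describe the equilibria of rank-based diffusions (Jourdain and Reygner, 2013; Reygner, 2015).

Section 2.1 finds the limit of the estimator, and Section 2.2 its limiting maximum risk. Section 3 treats specific distributions, including the normal distribution with fixed $p$. Section 4 contains concluding remarks.

## 2. Risk of the B-Z type estimator for many order restricted location parameters

Let $X_i=\theta_i+Z_i$, $i=1,\dots,p$, where $Z_1,\dots,Z_p$ are independent with a known p.d.f. $f=e^{-V}$, and
$$\theta\in\Theta_p=\{t\in\mathbb R^p:t_1\le\dots\le t_p\}.$$
The loss is $L(\theta,a)=\sum_{i=1}^pW(a_i-\theta_i)$, and $R(\theta,\cdot)$ denotes the risk. The following assumptions are in force throughout.

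**Assumption A1:** $V:\mathbb R\to\mathbb R$ is even, convex and of at most polynomial growth.

**Assumption A2:** $W:\mathbb R\to\mathbb R$ is even, convex and of at most polynomial growth, with $W(0)=0<W(t)$ for $t\ne0$.

We write $V'$ for the average of the one-sided derivatives of $V$. This score function is odd, nondecreasing and of polynomial growth. The BLEE $X$ has constant risk $pr_0$, where $r_0=EW(Z_1)$.

Given $X=x$, let $T$ have density $\pi_x(t)\propto\prod_if(t_i-x_i)$ on $\Theta_p$. This is the posterior under the uniform prior, and $E_x$ denotes expectation under it. The B-Z type estimator $\delta=(\delta_1,\dots,\delta_p)$ is
$$\delta_i(x)=\arg\min_aE_xW(a-T_i).\tag{2.1}$$
The minimizer is unique because $T_i$ has a positive density on $\mathbb R$. For $p=2$, $\delta$ dominates $X$ by Corollary 2.2.1 and Remark 2.2.1 of Garg and Misra (2023), whose likelihood ratio condition follows from log-concavity.

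Define
$$K(t)=E[V(t-Z_1)-V(Z_1)],\qquad g(t)=\frac{e^{-K(t)}}{\int e^{-K(s)}ds}.\tag{2.2}$$
The function $K$ is even, and $K'(t)=EV'(t-Z_1)$ has polynomial growth. Also, $K''(t)=\int f(t-s)\,dV'(s)$ is continuous and positive.

### 2.1. The Limit of the B-Z Type Estimator

Put
$$Y_i=T_i-\theta_i,\qquad S_i=V'(T_i-x_i),\qquad \eta_i=E_xT_i .$$
We need three lemmas. The first holds for every $p$ and $x$.

**Lemma 2.1.1.** Let $\theta\in\Theta_p$, and let $A$ be a $C^1$ function whose derivative has polynomial growth.

(i) $\sum_iE_x[A(T_i)S_i-A'(T_i)]=0$.

(ii) If $A$ is nondecreasing, then $\sum_iE_x[A(Y_i)S_i-A'(Y_i)]\le0$.

(iii) $\mathrm{Cov}_x\big(T_i,\sum_{j\in B}S_j\big)\le1$ for every $i$ and every $B\subset\{1,\dots,p\}$.

*Proof.* Let $\Gamma_j=\Theta_p\cap\{t_j=t_{j+1}\}$. The density $\pi_x$ is locally Lipschitz on $\Theta_p$ and decays exponentially. For a $C^1$ vector field $v$ with derivatives of polynomial growth, the divergence theorem gives
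$$E_x\Big[\operatorname{div}v(T)-\sum_iv_i(T)S_i\Big]=\sum_{j=1}^{p-1}\int_{\Gamma_j}\frac{v_j-v_{j+1}}{\sqrt2}\,\pi_x .\tag{2.3}$$
For $v_i=A(t_i)$ the right side vanishes, which proves (i). For $v_i=A(t_i-\theta_i)$ it is nonnegative, since $t_j-\theta_j\ge t_{j+1}-\theta_{j+1}$ on $\Gamma_j$. This proves (ii).

Taking every component of $v$ equal to $t_i-\eta_i$ gives $\sum_j\mathrm{Cov}_x(T_i,S_j)=1$. The set $\Theta_p$ is closed under coordinatewise maxima and minima, so $\pi_x(s\vee t)\pi_x(s\wedge t)\ge\pi_x(s)\pi_x(t)$. Under a density with this property, any two square integrable nondecreasing functions have nonnegative covariance (the FKG inequality; see Karlin and Rinott, 1980). Thus every term of the sum is nonnegative, and (iii) follows. ∎

Let $I$ be uniform on $\{1,\dots,p\}$ and independent of $(X,T)$. From now on, $E$ denotes expectation over all these variables, with $\theta$ the true parameter. Note that $S_i=V'(Y_i-Z_i)$.

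**Lemma 2.1.2.** For each integer $m\ge1$ there is a constant $C_m$, free of $p$ and $\theta$, such that $E|Y_I|^m\le C_m$.

*Proof.* It suffices to consider odd $m$. Choose $t_0>0$ with $c=V'(t_0)>0$. If $|y|\ge|z|+t_0$, then $y^mV'(y-z)\ge c|y|^m$. Hence there is a polynomial $Q$ such that, for all $y$ and $z$,
$$y^mV'(y-z)-my^{m-1}\ge\tfrac c2|y|^m-Q(|z|).$$
Lemma 2.1.1(ii) with $A(y)=y^m$ now gives $\frac c2E|Y_I|^m\le EQ(|Z_1|)$. ∎

For random variables indexed by $p$, write $\xi\approx\xi'$ if $\xi-\xi'\to0$ in $L^m$ for every finite $m$. If each moment of $\xi-\xi'$ is bounded in $p$, convergence in probability is enough for this. By Lemma 2.1.2, each moment of $Y_I$ and of $S_I$ is bounded.

**Lemma 2.1.3.** Let $\theta=\theta^{(p)}\in\Theta_p$ satisfy $\theta_p-\theta_1\le d_p=o(p)$.

(i) For bounded Lipschitz $A$, both
$$\frac1p\sum_iA(T_i)\{S_i-K'(Y_i)\}\quad\text{and}\quad\frac1p\sum_iA(Y_i)\{S_i-K'(Y_i)\}$$
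tend to $0$ in $L^1$.

(ii) $T_I\approx\eta_I\approx\delta_I$. Consequently, $R(\theta,\delta)/p=EW(Y_I)+o(1)$.

*Proof.* Choose integers $n=n_p\to\infty$ with $n(d_p+\sqrt p)/p\to0$. Divide $\{1,\dots,p\}$ into intervals with lengths between $n$ and $2n$, and let $B(i)$ be the interval containing $i$. Let $\omega_i$ be the sum of the ranges of $T$ and of $\theta$ over $B(i)$. It bounds the oscillation of both $T$ and $Y$ on $B(i)$. Since $T$ and $\theta$ are ordered and $E|Y_j|\le\sqrt{C_2p}$ for each $j$,
$$E\omega_I\le\frac{2n}p\{E(T_p-T_1)+d_p\}\le\frac{4n}p\big(d_p+\sqrt{C_2p}\big)\to0 .$$

Put
$$G_i(t)=\frac1{|B(i)|}\sum_{j\in B(i)}V'(t-Z_j),\qquad\bar S_i=\frac1{|B(i)|}\sum_{j\in B(i)}S_j.$$
By Chebyshev's inequality, $G_I(t)\to K'(t)$ in probability for each $t$. As $G_I$ is monotone and $K'$ is continuous, the convergence is uniform on compact sets, in probability. Now $G_I(Y_I-\omega_I)\le\bar S_I\le G_I(Y_I+\omega_I)$, and $Y_I$ is tight. The moments of $\bar S_I$ are bounded by Jensen's inequality. Therefore
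$$\bar S_I\approx K'(Y_I).\tag{2.4}$$

Given $I$, let $J$ be uniform on $B(I)$, so that $J$ is also uniform on $\{1,\dots,p\}$. Then
$$\frac1p\sum_iA(T_i)(S_i-\bar S_i)=E\big[\{A(T_J)-A(T_I)\}S_J\mid X,T\big].$$
Its $L^1$ norm is at most a constant times $E[\min(\omega_I,1)|S_J|]$, which tends to $0$. The same holds with $A(Y_i)$ in place of $A(T_i)$. Together with (2.4), this proves (i).

For (ii), let $T'$ be a second, conditionally independent draw from the posterior, and let $Y'=T'-\theta$. Lemma 2.1.1(iii) gives $E[(Y_I-Y_I')\bar S_I]\le1/n$. By (2.4) and the symmetry between $Y$ and $Y'$,
$$0\le E\big[(Y_I-Y'_I)\{K'(Y_I)-K'(Y'_I)\}\big]\le\frac2n+o(1).$$
Since $K'$ is continuous and strictly increasing, and $Y_I$ is tight, we get $Y_I\approx Y_I'$. Jensen's inequality then gives $T_I\approx\eta_I$.

By Jensen's inequality and (2.1),
$$W(\delta_i-\eta_i)\le E_xW(\delta_i-T_i)\le E_xW(\eta_i-T_i).$$
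Hence $W(\delta_I-\eta_I)\approx0$. As $W$ is strictly increasing in $|t|$ and $|t|\le1+W(t)/W(1)$, it follows that $\delta_I\approx\eta_I$. The statement on the risk follows from $R(\theta,\delta)/p=EW(\delta_I-\theta_I)$ and the moment bounds. ∎

The following theorem identifies the limit of the estimator.

**Theorem 2.1.1.** Let $\theta=\theta^{(p)}\in\Theta_p$ satisfy $\theta_p-\theta_1=o(p)$. Suppose that $\theta_{\lceil pu\rceil}\to\mu(u)$ for almost every $u$, where $\mu:(0,1)\to\mathbb R$ is nondecreasing. Then there is exactly one $C^1$ function $q$ on $(0,1)$, with $q-\mu\in L^m(0,1)$ for all finite $m$, such that $h(u)=-\int_0^uK'(q-\mu)$ satisfies
$$h>0\ \text{ and }\ q'=1/h\ \text{ on }(0,1),\qquad h(1)=0.\tag{2.5}$$
Moreover, for every finite $m\ge1$,
$$E\int_0^1\big|\delta_{\lceil pu\rceil}-\theta_{\lceil pu\rceil}-\{q(u)-\mu(u)\}\big|^mdu\to0,\qquad\frac{R(\theta,\delta)}p\to\int_0^1W(q-\mu)\,du>0 .$$

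*Proof.* *Step 1: uniqueness.* Given two solutions, put $\Delta=(q_1-q_2)(h_1-h_2)$. This function is locally absolutely continuous, and almost everywhere
$$\Delta'=-\frac{(h_1-h_2)^2}{h_1h_2}-(q_1-q_2)\{K'(q_1-\mu)-K'(q_2-\mu)\}\le0 .$$
The Cauchy–Schwarz inequality gives $h_j(u)^2\le Cu(1-u)$. Since $q_1-q_2\in L^2$, we have $\int_0^1\Delta^2/\{u(1-u)\}\,du<\infty$. The monotone function $\Delta$ therefore has limit $0$ at both ends. So $\Delta\equiv0$, and the formula for $\Delta'$ gives $q_1=q_2$.

*Step 2: a weak form of (2.5).* Let $q:(0,1)\to\mathbb R$ be nondecreasing, with $q-\mu\in L^m$ for all finite $m$. We show that (2.5) holds if
$$\int_0^1\{A'(q)-A(q)K'(q-\mu)\}\,du=0\quad\text{for all }A\in C_c^1(\mathbb R).\tag{2.6}$$
Let $\lambda$ be the image of Lebesgue measure under $q$, and let $\Lambda$ be its distribution function. The set $\{q\le t\}$ is an interval with endpoints $0$ and $\Lambda(t)$. Substituting $A(q)=-\int_q^\infty A'$ in (2.6), we obtain
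$$\int A'\,d\lambda=\int A'(t)\,h(\Lambda(t))\,dt .$$
Hence $\lambda$ has density $h(\Lambda)+c$ for a constant $c$. Since $\lambda$ is finite, letting $t\to-\infty$ and $t\to\infty$ gives $c=0$ and $h(1)=0$. Thus $\Lambda$ is $C^1$ and $\Lambda'=h(\Lambda)$.

The functions $q$ and $\mu$ are locally bounded, so $h$ is locally Lipschitz on $(0,1)$. If $h(u_0)=0$ for some $u_0\in(0,1)$, uniqueness for this differential equation would force $\Lambda\equiv u_0$. Hence $h>0$ on $(0,1)$. Since $\Lambda(q(u))=u$, we get $q'=1/h$.

*Step 3: existence and convergence.* Put $q_p(u)=\eta_{\lceil pu\rceil}$, which is nondecreasing in $u$, and $\varepsilon_p(u)=q_p(u)-\theta_{\lceil pu\rceil}$. For $A\in C_c^1$, let
$$N_p(A)=\int_0^1\{A'(q_p)-A(q_p)K'(\varepsilon_p)\}\,du .$$
By Lemma 2.1.3, the difference between $N_p(A)$ and $p^{-1}\sum_i\{A'(T_i)-A(T_i)S_i\}$ tends to $0$ in $L^1$. The latter has conditional mean $0$ given $X$, by Lemma 2.1.1(i), and $N_p(A)$ is a function of $X$. Hence $N_p(A)\to0$ in $L^1$.

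Let $\{A_l\}$ be dense in $C_c^1$ for the norm $\|A\|_\infty+\|A'\|_\infty$, and put
$$N_p=\sum_{l\ge1}2^{-l}\min\{1,|N_p(A_l)|\},\qquad Q_p=\sum_{m\ge1}\frac{2^{-m}}{C_m}\int_0^1|\varepsilon_p|^m .$$
Then $N_p\to0$ in probability, and $EQ_p\le1$.

Consider any events $\Omega_p$ that have probability at least $\epsilon>0$ along a subsequence. Along it we can choose sample points in $\Omega_p$ at which $Q_p\le2/\epsilon$ and $N_p\to0$. The corresponding functions $q_p$ are monotone and bounded in $L^1$ on compact subintervals, hence locally uniformly bounded. By Helly's theorem, a further subsequence converges almost everywhere to a nondecreasing function $q^*$. The bound on $Q_p$ gives $\varepsilon_p\to q^*-\mu$ in every $L^m$. Thus $q^*$ satisfies (2.6), and hence (2.5).

Taking $\Omega_p$ to be the whole sample space proves that $q$ exists. Taking $\Omega_p=\{\int|\varepsilon_p-(q-\mu)|>\epsilon\}$ would contradict Step 1. So $\int|\varepsilon_p-(q-\mu)|\to0$ in probability. Both limits in the theorem now follow from Lemmas 2.1.2 and 2.1.3(ii). The limiting risk is positive because $q=\mu$ almost everywhere would give $h\equiv0$. ∎

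The function $q$ does not depend on $W$. At equal parameters it is explicit.

**Corollary 2.1.1.** If $\theta_1=\dots=\theta_p$, then $q-\mu$ is the quantile function of $g$, and $R(\theta,\delta)/p\to\int W(t)g(t)\,dt$.

*Proof.* By equivariance we may take $\theta=0$. If $q$ is the quantile function of $g$, then $h(u)=-\int_{-\infty}^{q(u)}K'g=g(q(u))$, so (2.5) holds. ∎

### 2.2. The Limiting Maximum Risk and Comparison With the BLEE

For $0<b<\infty$, let $\nu_b$ be the probability measure with
$$\text{density }c_be^{-K(t)}\text{ on }(-b,b),\qquad\text{mass }\alpha_b=\frac{c_be^{-K(b)}}{K'(b)}\text{ at each of }\pm b,$$
where $c_b$ is the normalizing constant. Let $\nu_\infty$ have density $g=c_\infty e^{-K}$. Put
$$\rho(b)=\int W\,d\nu_b=\frac{\int_0^bWe^{-K}dt+W(b)e^{-K(b)}/K'(b)}{\int_0^be^{-K}dt+e^{-K(b)}/K'(b)},\qquad\rho(\infty)=\int Wg\,dt.\tag{2.7}$$
The function $\rho$ is continuous on $(0,\infty]$, and $\rho(b)\le W(b)\to0$ as $b\to0$. It therefore attains a maximum, which we denote by $\rho^*$.

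**Theorem 2.2.1.** If $d_p\to\infty$ and $d_p/p\to0$, then
$$\lim_{p\to\infty}\ \sup\Big\{\frac{R(\theta,\delta)}p:\theta\in\Theta_p,\ \theta_p-\theta_1\le d_p\Big\}=\rho^* .$$

*Proof.* *Upper bound.* Take any sequence of such vectors $\theta$, and any subsequence along which the law of $|Y_I|$ converges, say to $\nu$. By Lemmas 2.1.2 and 2.1.3(ii), it suffices to show that $\int W\,d\nu\le\rho^*$.

Let $a\ge0$ be continuous with compact support in $(0,\infty)$, and let $A$ be the odd function with $A'(t)=a(|t|)$. Lemmas 2.1.1(ii) and 2.1.3(i) give $\int AK'\,d\nu\le\int a\,d\nu$. With $H(s)=\int_{(s,\infty)}K'\,d\nu$, this reads
$$\int_0^\infty a(s)H(s)\,ds\le\int a\,d\nu .$$
Hence $\sigma=\nu-H(s)\,ds$ is a nonnegative measure on $(0,\infty)$.

Since $dH=-K'\,d\nu$, we have $d(He^K)=-K'e^K\,d\sigma$. Thus $He^K$ is nonnegative and nonincreasing. Let $\gamma$ be the measure on $(0,\infty]$ that equals $K'e^K\sigma$ on $(0,\infty)$ and has mass $\lim_{s\to\infty}H(s)e^{K(s)}$ at $\infty$. Then $H(s)=e^{-K(s)}\gamma((s,\infty])$. It follows that, for every measurable $\varphi\ge0$,
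$$\int_{(0,\infty)}\varphi\,d\nu=\int_{(0,\infty]}\Big[\int_0^b\varphi e^{-K}ds+\varphi(b)\frac{e^{-K(b)}}{K'(b)}\Big]\gamma(db),$$
where the second term in the bracket is absent for $b=\infty$. Comparing $\varphi=W$ with $\varphi=1$ and using (2.7), we get $\int W\,d\nu\le\rho^*\nu((0,\infty))\le\rho^*$.

*Lower bound.* By Corollary 2.1.1, the value $\rho(\infty)$ is the limit at $\theta=0$. For $b<\infty$, define
$$\mu_b(u)=\frac1{K'(b)}\Big[\log\min\Big\{1,\frac u{\alpha_b}\Big\}-\log\min\Big\{1,\frac{1-u}{\alpha_b}\Big\}\Big].\tag{2.8}$$
Let $\varepsilon$ be the quantile function of $\nu_b$, and let $q=\mu_b+\varepsilon$. Then $h(u)=-\int_0^uK'(\varepsilon)$ is given by
$$h(u)=\begin{cases}K'(b)\,u,&0<u\le\alpha_b,\\ c_be^{-K(\varepsilon(u))},&\alpha_b\le u\le1-\alpha_b,\\ K'(b)(1-u),&1-\alpha_b\le u\le1.\end{cases}$$
On the outer intervals $\varepsilon$ is constant and $\mu_b'=1/h$. On the middle interval $\mu_b=0$ and $\varepsilon'=1/h$. So (2.5) holds.

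Let $\theta_i$ be $\mu_b(i/(p+1))$ truncated to $[-d_p/2,d_p/2]$. Theorem 2.1.1 gives $R(\theta,\delta)/p\to\int_0^1W(\varepsilon)\,du=\rho(b)$. ∎

We now compare $\rho^*$ with $r_0$. Recall that $V'(0)=0$, and that $V'$ is linear exactly when $f$ is normal.

**Theorem 2.2.2.** The following hold for every loss satisfying (A2).

(i) If $f$ is normal, then $\rho^*=\rho(\infty)=r_0$.

(ii) If $f$ is not normal and $V'$ is concave on $[0,\infty)$, then $\rho^*=\rho(\infty)>r_0$. Hence, for all large $p$, $R(0,\delta)>R(0,X)$ and $\delta$ is not minimax.

(iii) If $f$ is not normal and $V'$ is convex on $[0,\infty)$, then $\rho^*<r_0$.

*Proof.* Let $\bar F(y)=P(Z_1>y)$. For $s\ge0$, put
$$\psi_s(t)=(t-s)_+-(-t-s)_+,\qquad\kappa_s(t)=E\psi_s(t-Z_1)=\int_{s-t}^{s+t}\bar F(y)\,dy .$$
For $t\ge0$ we have $\kappa_s''(t)=f(s-t)-f(s+t)\ge0$, so $\kappa_s$ is convex on $[0,\infty)$. Also, $\kappa_s(t)>\psi_s(t)$ for $s,t>0$. This is clear if $t\le s$, and for $t>s$ it follows from $\int_{s-t}^{t-s}\bar F=t-s$.

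*Parts (i) and (ii).* By concavity there are $c_0,c_1\ge0$ and a measure $\tau$ on $(0,\infty)$ such that
$$V'(t)=c_0\operatorname{sgn}t+c_1t+\int\{t-\psi_s(t)\}\,\tau(ds).$$
Therefore
$$K'(t)=c_0\{1-2\bar F(t)\}+c_1t+\int\{t-\kappa_s(t)\}\,\tau(ds).$$
So $K'$ is concave on $[0,\infty)$, and $bK''(b)\le K'(b)$. Convexity of $W$ gives $bW'(b)\ge W(b)$. The numerator and the denominator in (2.7) have, almost everywhere, the derivatives
$$\frac{e^{-K}(W'K'-WK'')}{K'^2}\qquad\text{and}\qquad-\frac{e^{-K}K''}{K'^2}.\tag{2.9}$$
The first is nonnegative and the second is negative. Hence $\rho^*=\rho(\infty)$.

If $f$ is normal, then $K'=V'$ and $g=f$, which proves (i). Otherwise $c_0>0$ or $\tau\ne0$, and so $K'<V'$ on $(0,\infty)$. Then $g/f\propto e^{V-K}$ is strictly increasing in $|t|$, as is $W$. This gives $\int Wg>\int Wf$.

*Part (iii).* Now $V'=\int\psi_s\,\tau(ds)$ for a measure $\tau$ on $[0,\infty)$ with $\tau((0,\infty))>0$. So $K'=\int\kappa_s\,\tau(ds)$ is convex on $[0,\infty)$. For $a\ge0$, put $z_a=E[Z_1\mid Z_1>a]$. We first show that
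$$\bar F(a)K'(z_a)>f(a).\tag{2.10}$$
Since $f(a)=\int_a^\infty V'f$, we have $K'(z_a)-f(a)/\bar F(a)=\int J\,d\tau$, where
$$J(s)=\kappa_s(z_a)-E[(Z_1-s)_+\mid Z_1>a].$$
Here $J(0)=J(\infty)=0$, and
$$J'(s)=\min\{1,\bar F(s)/\bar F(a)\}-\bar F(s-z_a)+\bar F(s+z_a).$$
This is positive on $[0,a]$. On $[a,\infty)$ the ratio $J'/\bar F$ is nonincreasing, because $\bar F$ is log-concave. Thus $J'$ starts positive, and once it is negative it stays negative. It follows that $J>0$ on $(0,\infty)$, which proves (2.10).

Fix $b\in(0,\infty]$, let $U\sim\nu_b$, and put $D(a)=E(U-a)_+-E(Z_1-a)_+$. The function $D$ is even and continuous, and vanishes at infinity. It is $C^2$ on $(-b,b)$ and negative for $|a|\ge b$.

Suppose that $D\ge0$ somewhere. Then $D$ has a nonnegative global maximum at some $a\in[0,b)$. The relations $D'(a)=0$, $D(a)\ge0$ and $D''(a)\le0$ give, in turn,
$$P(U>a)=\bar F(a),\qquad E[U\mid U>a]\ge z_a,\qquad c_be^{-K(a)}\le f(a).$$
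On the other hand, the definition of $\nu_b$, Jensen's inequality and (2.10) give
$$c_be^{-K(a)}=E[K'(U);U>a]\ge\bar F(a)K'(z_a)>f(a).$$
This is a contradiction, so $D<0$ everywhere.

Finally, $W(t)=\int(|t|-a)_+\,w(da)$ for a nonzero measure $w$ on $[0,\infty)$. Hence $\rho(b)-r_0=2\int D\,dw<0$ for each $b$. Since the maximum $\rho^*$ is attained, (iii) follows. ∎

**Remark 2.2.1.** Under (A1), only normal densities have $\rho(\infty)=r_0$ for every loss. Indeed, the losses $|t|$ and $|t|+(|t|-a)_+$ then give $g=f$, so that $K''=K''*f$. Thus $K''(Z_1+\dots+Z_n)$ is a positive martingale and converges almost surely. The random walk visits every open interval infinitely often, so $K''=V''$ is constant.

**Remark 2.2.2.** The Stein type estimator behaves quite differently. It dominates $X$ for every $p$ and every convex $W$ (Robertson et al., 1988, Section 1.6). Its squared error risk is $O(\log p+p^{1/3}d_p^{2/3})=o(p)$ on the sets in Theorem 2.2.1 (Zhang, 2002). By Theorem 2.1.1, the risk of the B-Z type estimator is of order $p$ along every limiting profile $\mu$.

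## 3. Applications: Laplace, Exponential Power and Normal Distributions

**Example 3.1.** Let $f(t)=\frac12e^{-|t|}$. Then $K(t)=|t|+e^{-|t|}-1$, and Theorem 2.2.2(ii) applies. For $W(t)=|t|^m$ with $m\ge1$, expanding $\exp(-e^{-|t|})$ gives
$$\frac{\rho^*}{r_0}=\frac e{e-1}\sum_{j=0}^\infty\frac{(-1)^j}{j!\,(j+1)^{m+1}} .$$
This is about $1.260$ for absolute error and $1.410$ for squared error. So at equal parameters the squared error risk of $\delta$ is, in the limit, 41% above that of the estimator that ignores the ordering. Theorem 2.2.2(ii) also covers the logistic distribution, for which $V'(t)=\tanh(t/2)$.

**Example 3.2.** Let $f(t)\propto e^{-|t|^\alpha}$. For every loss, $\rho^*>r_0$ if $1\le\alpha<2$, $\rho^*=r_0$ if $\alpha=2$, and $\rho^*<r_0$ if $\alpha>2$.

For $\alpha=4$ and $W(t)=t^2$ we have $K'(t)=4t^3+12tEZ_1^2$. By (2.9), $\rho'(b)$ has the sign of $W'K'-(W-\rho)K''$, which is $-4b^4+O(b^2)$ for large $b$. Thus $\rho^*>\rho(\infty)$. Here the worst case is a profile of the form (2.8), and equal parameters are not least favourable.

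For normal errors the comparison in Theorem 2.2.2 is a tie. Since domination also holds for $p=2$ under every loss, and for every $p$ under squared error, one might expect it for every $p$ and every loss. The next theorem shows that this is false. Let $\phi$ and $\Phi$ be the standard normal p.d.f. and d.f., and consider Huber's loss
$$W_k(t)=t^2-(|t|-k)_+^2,\qquad k>0.$$

**Theorem 3.1.** Let $f=\phi$ and $W=W_k$, and fix $p\ge3$. As $k\to\infty$,
$$R(0,\delta)-R(0,X)=\{4(p-1)+o(1)\}\,\frac{\phi(k)}{k^3}.$$
In particular, $\delta$ is not minimax for all large $k$.

*Proof.* Let $\theta=0$, and put $w_k=E(|Z_1|-k)_+^2\sim4\phi(k)/k^3$. Since $R(0,X)=p-pw_k$, it suffices to prove that
$$E\|\delta\|^2=p+o(w_k),\qquad\sum_iE(|\delta_i|-k)_+^2=w_k+o(w_k).\tag{3.1}$$
Below, $c$ and $C$ are positive constants depending only on $p$, and $k$ is large. By "symmetry" we mean equivariance under $x\mapsto(-x_p,\dots,-x_1)$.

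Let $M(x)=P(x+Z\in\Theta_p)$, and let $\hat x$ be the projection of $x$ on $\Theta_p$. Apply Lemma 2.1.1(ii) with $\hat x$ in place of $\theta$ and $A(t)=t$. Since $(T-\hat x)\cdot(\hat x-x)\ge0$, we get
$$E_x\|T-\hat x\|^2\le p,\qquad\|\eta-\hat x\|\le\sqrt p,\qquad\|\eta\|\le\|x\|+\sqrt p.\tag{3.2}$$
We also use the inequality of Hargé (2004): if $T$ has a log-concave density with respect to $N(x,I_p)$, then $E\varphi(T-ET)\le E\varphi(Z)$ for every convex $\varphi$, where $Z\sim N(0,I_p)$. It applies to the posterior.

*Step 1: the known identity $E\|\eta\|^2=p$.* We have $\eta=x+\nabla\log M$. As $\Theta_p$ is a cone, $M(x/\sqrt t)=P(x+\sqrt tZ\in\Theta_p)$ solves the heat equation, and so $\Delta M+x\cdot\nabla M=0$. Stein's identity $E[X\cdot\nabla\log M]=E\Delta\log M$ then gives
$$E\|\eta\|^2=p+E\Big[\frac{X\cdot\nabla M+\Delta M}M\Big]=p.$$

*Step 2: a lower bound for $\xi(x)=\eta_p-x_p$.* We claim that there is $\gamma\in(0,1)$ such that
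$$\xi(x)\ge ce^{-\gamma\|x\|^2/2}\quad\text{for all }x.\tag{3.3}$$
Let $\Gamma=\Gamma_{p-1}$, which is a convex cone, and let $\tilde x$ be the projection of $x$ on $\Gamma$. By (2.3) with $v=(0,\dots,0,1)$,
$$\xi(x)=\frac1{\sqrt2\,M(x)}\int_\Gamma\prod_i\phi(t_i-x_i).$$
Restricting the integral to $\tilde x+\{t\in\Gamma:\|t\|\le1\}$ shows that it is at least $c\exp\{-(\|x-\tilde x\|+1)^2/2\}$. A supporting half-space of $\Theta_p$ gives $M(x)\le\exp\{-\|x-\hat x\|^2/2\}$. Hence
$$\xi(x)\ge c\exp\big\{-\tfrac12(\|\hat x\|^2-\|\tilde x\|^2)-\|x\|\big\}.$$

The function $\|\hat x\|^2-\|\tilde x\|^2$ is continuous, homogeneous of degree two, and at most $\|x\|^2$. Equality requires $x\in\Theta_p$ and $x\cdot v\le0$ for all $v\in\Gamma$. The cone $\Gamma$ contains $\pm(1,\dots,1)$ and, **because $p\ge3$**, also $(-1,0,\dots,0)$. So equality forces $\sum_ix_i=0$ and $0\le x_1\le\dots\le x_p$, that is, $x=0$. Compactness of the unit sphere now gives (3.3).

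*Step 3: a uniform bound for $s_i=\delta_i-\eta_i$.* The first order condition in (2.1) is
$$s_i=E_x(\delta_i-T_i-k)_+-E_x(T_i-\delta_i-k)_+ .\tag{3.4}$$
Let $\ell(y)=E(Z_1-y)_+$, so that $\ell(y)\le\phi(y)/y^2$ for $y>0$. Hargé's inequality gives $|s_i|\le\ell(k-|s_i|)$. It also gives $W_k(s_i)\le E_xW_k(\eta_i-T_i)\le1$, and so $|s_i|\le1$. Therefore $|s_i|\le\ell(k-1)\le1/k$, and then
$$|s_i|\le\ell(k-1/k)\le Ckw_k\quad\text{for all }x.\tag{3.5}$$

*Step 4: the first relation in (3.1).* Choose $\beta\in(1,1/\gamma)$, and let $B_k=\{\|x\|^2\le2\beta\log k\}$. By (3.2) and (3.5),
$$E\big[|\eta_is_i|;X\notin B_k\big]\le Ckw_k\,E\big[\|X\|+\sqrt p;X\notin B_k\big]=o(w_k).$$
On $B_k$ we have $M(x)\ge ce^{-(\|x\|+1)^2/2}\ge k^{-C}$ and $\|\delta\|=O(\sqrt{\log k})$. If $i<p$ and $T_i>\delta_i+k$, then also $T_p>\delta_i+k$, and so $\|T-x\|\ge1.4k$. Hence, for $i<p$,
$$E_x(T_i-\delta_i-k)_+\le k^CE\big[\|Z\|;\|Z\|\ge1.4k\big]\le e^{-0.9k^2}.$$
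For $i=p$, (3.3) and $s_p\ge-1/k$ give
$$E_x(T_p-\delta_p-k)_+\le k^C\ell(k+\xi+s_p)\le k^C\phi(k)e^{-k\xi}\le k^C\phi(k)\exp(-ck^{1-\beta\gamma}).$$
The first term in (3.4) has the same bounds by symmetry. Thus $\sup_{B_k}|\eta_is_i|=o(w_k)$, and so $E|\eta_is_i|=o(w_k)$. Also $Es_i^2=o(w_k)$ by (3.5). With Step 1, this proves the first relation in (3.1).

*Step 5: the second relation in (3.1).* By symmetry, the sum equals $2\sum_iE(\delta_i-k)_+^2$. By (3.2), the event $\|X\|>1.01k$ contributes $o(w_k)$ to it.

Suppose that $\|x\|\le1.01k$ and $\delta_i>k$. Then $\hat x_i>k-\sqrt p-1$. Since $\|\hat x\|\le1.01k$, only one coordinate of $\hat x$ can be this large. So $i=p$ and $\hat x_{p-1}<\hat x_p$, which implies $\hat x_p=x_p$. It follows that $x_p>k-\sqrt p-1$ and $\|(x_1,\dots,x_{p-1})\|\le k/5$.

Let $U$ be the last coordinate of a draw from the posterior on $\Theta_{p-1}$ given $x_1,\dots,x_{p-1}$. Integrating out $t_p$ gives
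$$\xi(x)=\frac{E\phi(x_p-U)}{E\Phi(x_p-U)}.$$
By (3.2) in dimension $p-1$ and Chebyshev's inequality, $P(U>k/2)\le Ck^{-2}$. Hence $\xi(x)\le Ck^{-2}$, and $\delta_p\le x_p+Ck^{-2}$ for such $x$.

In the other direction, (3.3) and (3.5) give $\delta_p\ge x_p-k^{-2}$ for all $x$. Since $E(Z_1-k\pm Ck^{-2})_+^2\sim w_k/2$, the second relation in (3.1) follows. ∎

## 4. Conclusions

The domination of the BLEE by the B-Z type estimator, for all symmetric log-concave errors and all even convex losses, stops at $p=2$. For every $p\ge3$ it fails even for normal errors. For large $p$ the estimator settles on a deterministic, biased profile. Its limiting maximum risk over vectors of range $o(p)$ is the maximum of the explicit function (2.7). For every loss, the normal distribution separates the concave scores, for which this limit exceeds the risk of the BLEE, from the convex scores, for which it is smaller.

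Some questions remain open. Theorem 2.2.2(iii) concerns vectors of range $o(p)$ and does not assert domination on the whole cone. The proof of Theorem 2.2.2(ii) does not give the smallest $p$ at which minimaxity fails. We also do not know whether the estimator is minimax for three normal means under absolute error loss.
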